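\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}

\begin{document}
\title{Energy of Multivariate Wavelet Ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy that wavelet ridge analysis extracts from a multivariate signal, when every ridge is retained, is compared with the energy of the signal itself. For a generalized Morse wavelet with parameters $\beta>0$ and $\gamma\ge1$, the largest ratio of the two over square-integrable $N$-channel signals is determined up to constant factors depending on the wavelet. It is of order $N$ for $1\le\gamma\le2$, and of order $N\log(N+1)$ for $\gamma>2$. The upper bounds hold because closely spaced ridges force the scalogram to be nearly independent of scale, which requires many channels. The lower bounds come from signals in which the same channels are reused over many octaves. If only ridges whose normalized curvature across scale is at least $\eta\le1$ are kept, the ratio is at most of order $\log(2/\eta)$ for any number of channels, and this order is sharp as $\eta\to0$.
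\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecords} from arrays of instruments are often summarized by extracting the oscillations they share and reporting the energy of each. When the extraction is an orthogonal projection, Bessel's inequality guarantees that these energies sum to no more than the energy of the record. An adaptive method carries no such guarantee, since it may count the same variability many times.

Wavelet ridge analysis \cite{delprat,lo10} is an adaptive method of this kind. In the multivariate form due to Lilly and Olhede \cite{lo12}, a ridge is a curve of local maxima, with respect to scale, of the norm of a vector-valued wavelet transform. The transform along the ridge estimates an oscillation common to the channels. The bias of a single ridge is derived in \cite{lo12}, but several ridges may be present at once, as happens occasionally in the oceanographic application of that paper. This raises the question of how much energy all the ridges together can carry.

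If one ridge point is kept at each time, the Hardy--Littlewood maximal theorem gives a bound independent of the number of channels. We know of no earlier bound for the sum over all ridges, even for one channel. Related studies treat the detection of multiple ridges \cite{carmona}, ridges in noise \cite{liu}, the interference of two tones \cite{chand}, and norm bounds for transforms with signal-dependent windows \cite{warion}. The closest results concern the modes of Gaussian mixtures, which are analogous to the ridges of steady tones in separate channels. These modes are counted with Jensen's formula in \cite{dytso}. They are produced in large numbers, as small ripples on a plateau, in \cite{kashyap,polyanskiy}. Both ideas are used below.

This paper answers the question, up to constant factors, for the generalized Morse wavelets with $\gamma\ge1$. The worst-case ratio of ridge energy to signal energy is finite, but it grows with the number of channels $N$. The growth is linear for $\gamma\le2$. For $\gamma>2$, which includes the $\gamma=3$ family recommended in \cite{lo09} and used in \cite{lo12}, there is an additional factor of $\log N$. The main difficulty is that a channel may hold an arbitrary function of time, so that $N$ does not limit the number of tones.

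The problem and the main result are stated in Section~\ref{sec:back}. The upper bound is derived in Section~\ref{sec:upper}, and signals attaining its order are constructed in Section~\ref{sec:lower}. Section~\ref{sec:app} gives a selection rule that removes the dependence on $N$. The longer estimates are placed in three appendices.

\section{Background}\label{sec:back}

In this section the ridge energy is defined and some standard tools are collected. Throughout, $c$ and $C$ denote positive constants that depend only on the wavelet, unless otherwise indicated, and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{Statement of the Problem}

Let $\bx(t)$ be a real, square-integrable $N$-vector with Fourier transform $\bX(\omega)$. Its generalized Morse wavelet transform is
\begin{equation}
\bw_{\bx,\psi}(t,s)\equiv\frac1{2\pi}\int_0^\infty\Psi(s\omega)\bX(\omega)e^{i\omega t}\,d\omega,\qquad
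\Psi(\omega)\equiv2(e\gamma/\beta)^{\beta/\gamma}\omega^\beta e^{-\omega^\gamma}.
\end{equation}
As in \cite{lo12}, $(t,s)$ is a \emph{ridge point} if $\partial_s\|\bw_{\bx,\psi}\|=0$ and $\partial_s^2\|\bw_{\bx,\psi}\|<0$ there.

\begin{definition}[Ridge Energy and Ridge Gain]
The ridge energy of $\bx$, and the ridge gain for $N$ channels, are
\begin{equation}
\calR\equiv\int_{-\infty}^\infty\ \sum_{s:\,(t,s)\text{ a ridge point}}\|\bw_{\bx,\psi}(t,s)\|^2\,dt,\qquad
\calG_N\equiv\sup_{\bx\ne0}\frac{\calR}{\int\|\bx(t)\|^2\,dt}.
\end{equation}
\end{definition}

Thus $\calR$ is the sum of the energies of all the ridge-based estimates.

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $\gamma\ge1$. For all $N\ge1$,
\begin{equation}
\calG_N\asymp\begin{cases}N,&1\le\gamma\le2,\\ N\log(N+1),&\gamma>2.\end{cases}
\end{equation}
\end{theorem}

The change at $\gamma=2$ has a simple informal explanation. A patch with $n$ ridges per octave draws on energy spread over about $n^{1/\gamma}$ periods. The obstruction that forces $N$ to be of order $n$ takes full effect only over about $n^{1-1/\gamma}$ periods. When $\gamma>2$, the patch can be shorter than this.

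\subsection{Fundamentals}

Constant factors play no role. With $u\equiv s^\gamma$ and $b\equiv2\beta/\gamma$, we therefore work with
\begin{equation}
\bw(t,u)\equiv u^{b/2}\int_0^\infty\omega^\beta e^{i\omega t-u\omega^\gamma}\bX(\omega)\,d\omega,\qquad
\calE\equiv\int_0^\infty\|\bX(\omega)\|^2d\omega,
\end{equation}
and compute $\calR$ from the \emph{scalogram} $F\equiv\|\bw\|^2$. Any square-integrable $\bX$ on $\omega>0$ arises from a real signal. We have
\begin{equation}\label{kernel}
F(t,u)=u^b\iint\rho(\omega,\omega')\,(\omega\omega')^\beta e^{i\nu t-u\lambda}\,d\omega\,d\omega',\qquad
\nu\equiv\omega-\omega',\quad\lambda\equiv\omega^\gamma+\omega'^\gamma,
\end{equation}
where $\rho\equiv\bX^H(\omega')\bX(\omega)$ is a positive semidefinite kernel of rank at most $N$. This formula continues $F$ holomorphically to $\Re u>0$ and complex $t$, subject to $|\Im t|<\Re u$ if $\gamma=1$.

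The map $(\omega,\omega')\mapsto(\nu,\lambda)$ is an analytic diffeomorphism of the open quadrant onto the interior of $\calD\equiv\{\lambda\ge|\nu|^\gamma\}$, with Jacobian $J\equiv\gamma(\omega^{\gamma-1}+\omega'^{\gamma-1})$. We also need
\begin{equation}\label{czero}
u^b\int_0^\infty\omega^{2\beta}e^{-2u\omega^\gamma}\frac{d\omega}\omega=c_0\equiv\frac{\Gamma(b)}{\gamma2^b}.
\end{equation}

Three classical facts about a holomorphic function $h$ will be used. In the first two, $|h|\le1$ on a fixed bounded convex domain, on which the constants depend together with the compact set or interval named.
\begin{itemize}
\item[(A1)] If $h$ has $k$ zeros in a fixed compact subset, then $|h|\le e^{-ck}$ on that subset.
\item[(A2)] If $|h|\le\varepsilon$ on a fraction $\delta\le1/2$ of a fixed compact real interval in the domain, then $|h|\le C\varepsilon^{c/\log(1/\delta)}$ on the whole interval.
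\item[(A3)] Suppose $|h|\le e^a$, with $a\ge0$, on a disk of radius $R$ with real center, and $|h|\le1$ on its real diameter. Then $|h(\zeta)|\le e^{Ca|\Im\zeta|/R}$ on the concentric disk of radius $R/2$.
\end{itemize}
The first follows on dividing by a Blaschke product, and the third is a case of the two-constants theorem \cite{ransford}. For the second, take a subinterval of small fixed length of which the given set occupies a fraction at least $\delta$. Choose $p$ points of the set there with $|t_j-t_l|\ge c\delta|j-l|/p$. Lagrange interpolation gives $|h|\le(C/\delta)^p\varepsilon+4^{-p}$ on the subinterval. Optimize $p$ and apply the two-constants theorem.

\section{An Upper Bound on the Ridge Energy}\label{sec:upper}

This section shows that little energy can lie where ridges are much more crowded than Theorem~\ref{thm:main} allows. We normalize $\calE=1$.

\subsection{Integration over the Time/Scale Plane}

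For a nonnegative quantity $Q$ computed from a signal, put
\begin{equation}
\langle Q\rangle\equiv\int_0^\infty\!\!\int_{-\infty}^\infty Q\left[\bx(t_0+s_0\,\cdot\,)\right]dt_0\,\frac{ds_0}{s_0}.
\end{equation}
The signal in brackets has scalogram $F(t_0+s_0t,s_0^\gamma u)$. The value $\langle Q\rangle$ is unchanged if $Q$ is preceded by a fixed shift or dilation.

Plancherel's theorem gives $\langle\|\int\varphi\bX\,d\omega\|^2\rangle=2\pi\int|\varphi|^2d\omega/\omega$. Since $|F(t,u)|\le\|\bw(t,u)\|\,\|\bw(t^*,u^*)\|$, it follows that
\begin{equation}\label{mean}
\langle|F(t,u)|\rangle\le Ce^a\left(\frac{|u|}{\Re u}\right)^b\quad\text{if}\quad2|\Im t|\,\omega\le\omega^\gamma\,\Re u+a\ \text{ for all }\omega>0.
\end{equation}
The mean value property converts this into bounds on suprema. One may take $a=1$ when $2|\Im t|\le(\Re u)^{1/\gamma}$. Using polydisks of radii $c(\Re u)^{1/\gamma}$ and $\Re u/2$, we obtain
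\begin{equation}\label{sup}
\Big\langle\sup_{-\ell\le t\le\ell}|\partial_u^mF(t,u)|\Big\rangle\le C\left[1+\ell(\Re u)^{-1/\gamma}\right]\frac{|u|^b}{(\Re u)^{b+m}},\qquad m=0,1.
\end{equation}

Let $z(t)$ be the number of zeros of $\partial_uF(t,\cdot)$ in $[2,3]$, and let $F^\sharp(t)$ be the maximum of $F(t,\cdot)$ there. Let $\Sigma$ be the sum of $F(0,u)$ over ridge points with $u\in[2,3]$. Then $\langle\Sigma\rangle=\gamma^{-1}\log(3/2)\,\calR$ and $\Sigma\le z(0)F^\sharp(0)$. Hence
\begin{equation}\label{layers}
\calR\le C\sum_{k\ge1}I_k,\qquad I_k\equiv\big\langle F^\sharp(0)\,1_{\{z(0)\ge k\}}\big\rangle\le\langle F^\sharp(0)\rangle\le C.
\end{equation}

\subsection{Crowded Times}

Given $k\ge3$ and $\ell>0$, let $S\equiv\{t\in[-\ell,\ell]:z(t)\ge k\}$ be the set of \emph{crowded times}. At such times the scalogram is controlled by its values near the much larger scale $s=k^{1/\gamma}$.

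\begin{lemma}\label{lem:persist}
$\big\langle\sup_{t\in S}F^\sharp(t)\big\rangle\le C(1+\ell k^{-1/\gamma})$, where an empty supremum is zero.
\end{lemma}

\begin{IEEEproof}
Let $t\in S$ and $2\le r\le k$, and put $u_\vartheta\equiv r+(r-\frac12)e^{i\vartheta}$. The zeros in $[2,3]$ lie within $r-1$ of $r$, so Jensen's formula gives
\[
|\partial_uF(t,r)|\le e^{-k/(2r)}\exp\left\{\frac1{2\pi}\int_{-\pi}^\pi\log|\partial_uF(t,u_\vartheta)|\,d\vartheta\right\}.
\]
Take the supremum over $S$ and apply $\langle\cdot\rangle$. By H\"older's inequality, the integral of a geometric mean is at most the geometric mean of the integrals. Now $|u_\vartheta|\le2r$ and $\Re u_\vartheta\ge r(1+\cos\vartheta)/2$, and $\log(1+\cos\vartheta)$ is integrable. Thus (\ref{sup}) yields
\[
\Big\langle\sup_{t\in S}|\partial_uF(t,r)|\Big\rangle\le Ce^{-k/(2r)}(1+\ell r^{-1/\gamma})/r.
\]
Insert this, and (\ref{sup}) at $u=k$, into $F^\sharp(t)\le F(t,k)+\int_2^k|\partial_uF(t,r)|\,dr$.
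\end{IEEEproof}

The number of channels enters through the next result, proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
There are constants $c_1,C_1$ with the following property. If $n\ge N$ is an integer, $0<\delta\le1/2$, $\ell=c_1n^{1-1/\gamma}$, and $k\ge C_1n\log(1/\delta)$, then
\[
\big\langle F^\sharp(0)\,1_{\{|S|\ge\delta\ell\}}\big\rangle\le Ce^{-cn}.
\]
\end{lemma}

\subsection{Summation}

Split $I_k$ according to whether $|S|\ge\delta\ell$. Lemma~\ref{lem:rank} bounds the first part. Average the second part over shifts by $t\in[-\ell/2,\ell/2]$. A shift contributes only if $t\in S$ and $|S\cap[-\ell/2,\ell/2]|<\delta\ell$, so this part is at most $\delta\langle\sup_SF^\sharp\rangle$. By Lemma~\ref{lem:persist},
\[
I_k\le Ce^{-cn}+C\delta\,(1+n^{1-1/\gamma}k^{-1/\gamma}).
\]
For $k\ge CN$ we may choose $n=N+\lceil\sqrt k\,\rceil\le k$ and $\delta=e^{-k/(C_1n)}\le1/2$. This gives
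\begin{equation}\label{tail}
I_k\le C\,(1+k^{1-2/\gamma})\left(e^{-ck/N}+e^{-c\sqrt k}\right).
\end{equation}
For $\gamma\le2$ the prefactor is bounded, and (\ref{layers}) gives $\calR\le CN$. For $\gamma>2$, use $I_k\le C$ up to a large multiple of $N\log(N+1)$, beyond which (\ref{tail}) has a bounded sum. This proves the upper bounds in Theorem~\ref{thm:main}.

\section{Signals with Large Ridge Energy}\label{sec:lower}

In this section we construct a scalogram that is independent of scale on a rectangle $W\equiv[-T,T]\times[1,U]$ of the $(t,u)$ plane, apart from a ripple of frequency $n$ in $\log u$. Such a ripple is exponentially small in $n$, so the plateau beneath it must be exponentially accurate.

Here and in Appendices~\ref{app:atoms} and~\ref{app:back}, $n$ is a sufficiently large integer. There are two settings, each of which will use $O(d)$ channels:
\[
\begin{array}{lllll}
\text{Case I }(\gamma\ge1):&T=n^{4\gamma+6},&U=n,&d=n,&\sigma=1,\\[2pt]
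\text{Case II }(\gamma>2):&T=\sqrt n,&U=n^\epsilon,&d=\lceil2n/(\epsilon\log n)\rceil,&\sigma=\gamma.
\end{array}
\]
In Case II, $\epsilon\equiv(1/2-1/\gamma)/4$. The exponent $\sigma$ defines a warped frequency $\xi\equiv\omega^\sigma$.

\subsection{Test Measures}

To a real measure $\mu$ on $W$, with total variation $|\mu|$, associate
\[
B(\nu,\lambda)\equiv\int_Wu^be^{i\nu t-u\lambda}\,d\mu.
\]
Call $\mu$ a \emph{test measure} if $|\mu|\le e^{2n}$ and $\sup_\calD|B|\le1$. For continuous $f$ on $W$, let $[f]$ be the supremum of $|\int f\,d\mu|$ over test measures. The point of this norm is that an error which is polynomially small in it can be corrected to exponential accuracy.

\begin{proposition}\label{prop:synth}
In either case there is a constant $K$ such that, for every real continuous $f$ with $[f]\le n^{-K}$, some signal with at most $Cd$ channels has
\[
F=\sigma c_0+f+O(e^{-2n})\quad\text{on }W.
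\]
Its energy is at most $n^K$, and in Case I is at most $CT\log n$.
\end{proposition}

The proof occupies the next two subsections. Its plan, an approximate solution followed by a correction, is that of Nash's embedding theorem \cite{nash}. The assignment of channels adapts the coloring and substitution method for sparse Hessians \cite{coleman}. See \cite{blekherman} for the related problem of low-rank completion on a graph.

\subsection{A Sparse System of Atoms}

We use a tight frame of the type introduced in \cite{dgm}. Let $\phi$ be real and supported in $[1,4]$, with $|\phi^{(m)}|\le C^{m+1}m!^2$ and $\sum_{j\in\mathbb Z}\phi^2(2^j\xi)=1$ for $\xi>0$. For $\alpha=(j,y)$ with $y\in2^j\mathbb Z$, define
\begin{gather*}
e_\alpha(\xi)\equiv(2^j/2\pi)^{1/2}\phi(2^j\xi)e^{-iy\xi},\qquad
\Theta_{t,u}(\xi)\equiv u^{b/2}\omega^\beta\xi^{-1/2}e^{i\omega t-u\omega^\gamma},\\
w_\alpha(t,u)\equiv\int\Theta_{t,u}(\xi)\,e_\alpha(\xi)\,d\xi.
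\end{gather*}
Thus $w_\alpha$ is the transform of the scalar signal with $X\,d\omega=\xi^{-1/2}e_\alpha\,d\xi$. Put $j_0\equiv\lceil4\gamma\log_2n\rceil$ and, for a constant $K'$,
\[
\Lambda\equiv\left\{(j,y):\ n^{-2}\le2^j\le2^{j_0+K'},\ |y|\le2n^{4\gamma+6}\right\}.
\]
This set has $O(n^{4\gamma+8})$ elements on $O(\log n)$ levels. Order it by decreasing $j$, breaking ties arbitrarily. An earlier index $\alpha'=(j',y')$ is a \emph{parent} of $\alpha=(j,y)$, and the two are \emph{linked}, if
\begin{equation}\label{link}
\big||y|-|y'|\big|\le2^{j'}r_{j'-j},\qquad r_l\equiv C_0\left(d\,2^{-l/(2\gamma)}+\sqrt n\right).
\end{equation}
The following estimates are proved in Appendix~\ref{app:atoms}.

\begin{lemma}\label{lem:atoms}
Let $C_0$ be sufficiently large. For every positive integer $K$ there are $K'$ and weights $a_j\in[1/2,2]$ such that the following hold for large $n$, with exponents $C$ independent of $K$.
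\begin{itemize}
\item[(i)] $\big[\sum_\Lambda a_j|w_\alpha|^2-\sigma c_0\big]\le n^{-K}$.
\item[(ii)] If $\alpha,\alpha'\in\Lambda$ are distinct and not linked, then $[w_\alpha w_{\alpha'}^*]\le n^Ce^{-n^{1/4}}$.
\item[(iii)] If a test measure has $\sup_\calD|B|=1$, then $|\int w_\alpha w_{\alpha'}^*d\mu|\ge n^{-C}$ for some equal or linked $\alpha,\alpha'\in\Lambda$.
\end{itemize}
\end{lemma}

For a Hermitian matrix $Z$ indexed by $\Lambda$, let $\|Z\|$ be its largest entry in modulus, and put
\[
F_Z\equiv\sum_{\alpha,\alpha'}Z_{\alpha\alpha'}\sqrt{a_ja_{j'}}\,w_\alpha w_{\alpha'}^*.
\]
Let $\calZ$ be the real vector space of Hermitian matrices supported on equal or linked pairs. Every real continuous $f$ on $W$ has a decomposition
\begin{equation}\label{decomp}
f=F_Z+h,\qquad Z\in\calZ,\quad\|Z\|\le n^C[f],\quad\sup_W|h|\le e^{-2n}[f].
\end{equation}
Indeed, the functions $F_Z+h$ obeying these bounds form a closed convex set. If $f$ lay outside it, the Hahn--Banach theorem would give a real measure with
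\[
\int f\,d\mu>[f]\left(n^C\sup_{Z\in\calZ,\,\|Z\|\le1}\int F_Z\,d\mu+e^{-2n}|\mu|\right).
\]
Scale $\mu$ so that the larger of $e^{-2n}|\mu|$ and $\sup_\calD|B|$ is one. The left side is then at most $[f]$. By (iii) the quantity in parentheses is at least one for a suitable exponent $C$, a contradiction.

\subsection{Reuse of Channels}

Proceeding in order, assign each $\alpha$ a channel different from those of all earlier indices that satisfy (\ref{link}) with the right side doubled. There are at most $C\sum_lr_l\le Cd$ such indices, so $O(d)$ channels suffice. Let $\bc_\alpha$ be the coordinate vector of the channel of $\alpha$.

Any two parents of $\alpha$ have different channels. To see this, let their levels be $j'\le j''$. Since $r_l$ decreases and $r_0\le2^lr_l$,
\[
\big||y'|-|y''|\big|\le2^{j'}r_0+2^{j''}r_{j''-j'}\le2\cdot2^{j''}r_{j''-j'}.
\]

For $Z\in\calZ$ with $\|Z\|\le|\Lambda|^{-3}$, consider the signal with transform
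\begin{equation}
\bw=\sum_{\alpha\in\Lambda}\sqrt{a_j}\,w_\alpha\bv_\alpha,\qquad
\bv_\alpha\equiv\left(1+\tfrac12Z_{\alpha\alpha}\right)\bc_\alpha+\sum_{\alpha'\text{ a parent of }\alpha}Z_{\alpha\alpha'}\bc_{\alpha'}.
\end{equation}
Its scalogram is $F_G$, where $G_{\alpha\alpha'}\equiv\bv_{\alpha'}^H\bv_\alpha$. Write
\[
G=I+\calL Z+Q(Z)+R(Z).
\]
Here $R(Z)$ holds the entries at distinct unlinked pairs, and $\|R(Z)\|\le4$. The terms $\calL Z$ and $Q(Z)$ lie in $\calZ$ and are respectively linear and quadratic over the reals, with $\|Q(Z)\|\le|\Lambda|\,\|Z\|^2$.

The map $\calL$ leaves the diagonal unchanged. For a parent $\alpha'$ of $\alpha$,
\[
(\calL Z)_{\alpha\alpha'}=Z_{\alpha\alpha'}+Z_{\alpha'\alpha''}^*,
\]
where $\alpha''$ is the parent of $\alpha'$ having the channel of $\alpha$. There is at most one such parent, and the term is absent if there is none. Back substitution therefore follows a single chain of indices, so $\calL$ is invertible with $\|\calL^{-1}\|\le|\Lambda|$.

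Apply (\ref{decomp}) to the real and imaginary parts of each product in (ii), and extend linearly. This gives a real-linear map $\Pi$ into $\calZ$ with
\[
F_{R(Z)}=F_{\Pi R(Z)}+O(e^{-2n}),\qquad\|\Pi R(Z)\|\le n^Ce^{-n^{1/4}}\le|\Lambda|^{-5}.
\]
Now let $[f]\le n^{-K}$. If $K$ is large enough, (i) and (\ref{decomp}) give $Z_*\in\calZ$ with $\|Z_*\|\le|\Lambda|^{-5}$ and
\[
\sigma c_0+f-F_I=F_{Z_*}+O(e^{-2n}).
\]
The continuous map $Z\mapsto\calL^{-1}(Z_*-Q(Z)-\Pi R(Z))$ sends the ball $\|Z\|\le|\Lambda|^{-3}$ into the ball of radius $3|\Lambda|^{-4}$. By Brouwer's theorem it has a fixed point, at which $F_G=\sigma c_0+f+O(e^{-2n})$.

Finally, Parseval's identity on each level and the bounded overlap of the levels give
\[
\calE=\sigma\int\Big\|\sum_\Lambda\sqrt{a_j}\,e_\alpha\bv_\alpha\Big\|^2\frac{d\xi}\omega\le C\sum_\Lambda2^{j/\sigma}.
\]
This is at most $n^K$ if $K$ is large. In Case I each level contributes $O(T)$. Proposition~\ref{prop:synth} is proved.

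\subsection{A Ripple on a Plateau}\label{sec:ripple}

Define the ripple
\begin{equation}
f_0(u)\equiv e^{-n/10}\,\Re\left\{\Gamma(b+in)u^{-in}\right\}=e^{-n/10}u^b\int_0^\infty\lambda^{b-1}\cos(n\log\lambda)e^{-u\lambda}d\lambda.
\end{equation}
A test measure has $|B(0,\lambda)|\le\min(1,e^{3n-\lambda})$, so $[f_0]\le Cn^be^{-n/10}$. By Stirling's formula, the amplitude of $f_0$ is of order $n^{b-1/2}e^{-(\pi/2+1/10)n}$, and $\pi/2+1/10<1.7$.

In Case I, apply Proposition~\ref{prop:synth} with $f=f_0$. In Case II the synthesized signal has too much energy to serve as the plateau. It is used instead as a weak correction to the following signal, constructed in Appendix~\ref{app:back}.

\begin{lemma}\label{lem:back}
In Case II, for every $A>0$ there are a function $g(t)\ge c$ on $[-T,T]$ and a signal with at most $d$ channels and energy at most $CT\log n$, whose scalogram $F_0$ satisfies $[F_0-c_0g]\le n^{-A}$. The constants may depend on $A$.
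\end{lemma}

Take $A=2K+1$, and apply Proposition~\ref{prop:synth} with $f=n^K(c_0g-F_0)+f_0$. Multiply the resulting signal by $n^{-K/2}$ and append its channels to those of Lemma~\ref{lem:back}, so that the scalograms add.

In both cases we now have $O(d)$ channels, $\calE\le CT\log n$, and
\begin{equation}\label{plateau}
F(t,u)=g_1(t)+a\cos(n\log u-\vartheta_0)+O(e^{-2n})\quad\text{on }W,
\end{equation}
with $g_1\ge c$ and $e^{-1.7n}\le a\le e^{-n}$.

As a function of $\log u$, the error in (\ref{plateau}) is holomorphic on unit disks centered in $[1,\log U-1]$. It is bounded there by $n^C$, since $|F|\le C\calE$ by the Cauchy--Schwarz inequality. By (A3) and Cauchy's estimate, its first two derivatives on that interval are $O(n^2e^{-2n})$. Each interior crest of the cosine therefore gives a ridge point, at which
\begin{equation}\label{crest}
F\ge c,\qquad u^2\partial_u^2F\le-e^{-1.7n}.
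\end{equation}
There are at least $cn\log n$ of these at every $t\in[-T,T]$, and hence $\calR\ge cn\calE$.

With $N$ channels available, we may take $n\asymp N$ in Case I and $n\asymp N\log N$ in Case II, leaving unused channels at zero. This proves the lower bounds for large $N$. For the remaining $N$ we have $\calG_N\ge\calG_1>0$, because a sufficiently narrowband signal has a ridge. The proof of Theorem~\ref{thm:main} is complete.

\section{Application to Ridge Selection}\label{sec:app}

The ridges in (\ref{plateau}) persist throughout $[-T,T]$ at nearly constant scale. A fixed minimum duration in periods, of the kind imposed in \cite{lo12}, does not remove them when $n$ is large. They are, however, very shallow, which suggests a different rule.

Call a ridge point \emph{$\eta$-sharp} if
\[
s^2\partial_s^2\|\bw_{\bx,\psi}\|\le-\eta\,\|\bw_{\bx,\psi}\|.
\]
A pure oscillation satisfies this with equality at $\eta=\beta\gamma$, the squared wavelet duration of \cite{lo12}. Let $\calR_\eta$ be the energy on the $\eta$-sharp ridge points.

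\begin{theorem}
Fix $\beta>0$ and $\gamma\ge1$. For $0<\eta\le1$, every square-integrable signal satisfies
\[
\calR_\eta\le C\log(2/\eta)\int\|\bx(t)\|^2dt,
\]
with $C$ independent of the number of channels. For all sufficiently small $\eta$, this order is attained by a signal with $O(\log(1/\eta))$ channels.
\end{theorem}

\begin{IEEEproof}
At a ridge point the sharpness condition reads $\gamma^2u^2\partial_u^2F\le-2\eta F$. Normalize $\calE=1$, and let $M$ be the supremum of $|F(0,\cdot)|$ on a small fixed complex neighborhood of $[2,3]$. Then $\langle M\rangle\le C$ by (\ref{mean}).

With $z=z(0)$, (A1) and Cauchy's estimate give $|\partial_u^2F(0,u)|\le Ce^{-cz}M$ on $[2,3]$. The contribution of $\eta$-sharp points to $\Sigma$ is thus at most
\[
zM\min\left(1,Ce^{-cz}/\eta\right)\le CM\log(2/\eta).
\]
Applying $\langle\cdot\rangle$ proves the inequality.

For the converse, use Case I with $n=\lfloor\frac12\log(1/\eta)\rfloor$. There $F\asymp1$ on $W$ and $\eta\le e^{-2n}$, so the points in (\ref{crest}) are all $\eta$-sharp.
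\end{IEEEproof}

\section{Conclusion}

For generalized Morse wavelets with $\gamma\ge1$, multivariate ridge analysis obeys a Bessel-type inequality. Its best constant is of order $N$ for $\gamma\le2$ and of order $N\log(N+1)$ for $\gamma>2$. The growth with $N$ is due to shallow ridges, and a threshold on curvature across scale removes it at logarithmic cost.

These are worst-case results over all square-integrable signals. The extremal signals are broadband, and are not claimed to be modulated oscillations in the sense of \cite{lo12}. The range $\gamma<1$, and the dependence of the constants on $\beta$ and $\gamma$, have not been treated.

\appendices

\section{The Rank of a Flat Scalogram}\label{app:rank}

Here Lemma~\ref{lem:rank} is proved. Bounding a dimension through the Gram matrix hidden in a squared norm is an idea going back to Calabi \cite{calabi}, and we need a quantitative form of it. Since $\langle F^\sharp(0)\rangle\le C$, we may assume that $n$ is large. A constant $\varepsilon\in(0,1]$ will be fixed at the end. The constants $C_*$ and $C_2$ do not depend on it.

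\emph{Recovery of a Gram matrix.} Convolve the indicator of $[3/2,7/2]$ with $n+4$ centered boxcars of unit mass and width $1/(n+4)$. The result $\chi$ is supported in $[1,4]$, equals one on $[2,3]$, and has $|\chi^{(m)}|\le(Cn)^m$ for $m\le n+3$. This is the Ehrenpreis cutoff \cite{hormander}. For $1\le p,q\le2N$ put
\[
\varphi_p(\omega)\equiv\omega^{1/2}\chi(\omega)e^{2\pi ip\omega},\qquad
\Phi_{pq}(\nu,\lambda)\equiv\varphi_p(\omega)\varphi_q^*(\omega')(\omega\omega')^{-\beta}e^{\varepsilon n\lambda}.
\]
The matrix $\mathbf H$ with entries $\int\varphi_p\varphi_q^*\,d\omega/\omega$ has all eigenvalues at least one.

Each $\Phi_{pq}$ is supported in a fixed compact subset of the interior of $\calD$. Its derivatives of order $m\le n+3$ are at most $Ce^{C\varepsilon n}(Cn)^m$, with $C$ independent of $\varepsilon$. To check that the change of variables preserves such bounds, replace the function by its Taylor polynomial of order $n+3$. This grows by at most a factor $e^{Cnr}$ at complex distance $r$, and Cauchy's estimate with radius $cm/n$ applies to the composition.

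Fourier inversion now gives $\Phi_{pq}=\iint\kappa_{pq}(t,v)e^{i\nu t-iv\lambda}dt\,dv$, with
\[
|\kappa_{pq}|\le Ce^{C\varepsilon n}\min\left\{1,\left(Cn/|(t,v)|\right)^{n+3}\right\}.
\]
For large $C_2$, the integral of $|\kappa_{pq}|$ outside the square $\Omega\equiv[-C_2n,C_2n]^2$ is at most $Ce^{-n}$.

Let $\bM(s)$ be the Gram matrix of the $2N$ vectors $\int\varphi_p(s\omega)\bX(\omega)\,d\omega$. Its rank is at most $N$. Applying (\ref{kernel}) to $\bx(s\,\cdot\,)$ gives
\begin{equation}\label{gram}
M_{pq}(s)=\iint\kappa_{pq}(t,v)\,u^{-b}F(st,s^\gamma u)\,dt\,dv,\qquad u=\varepsilon n+iv.
\end{equation}
Similarly, (\ref{czero}) gives $\iint\kappa_{pq}u^{-b}dt\,dv=H_{pq}/c_0$.

\emph{An approximation holomorphic in $s$.} Choose $C_3$ so that $6C_2\omega\le2C_3\omega^\gamma+\varepsilon$ for all $\omega>0$, and set $c_1\equiv C_2C_3^{-1/\gamma}$. By dilation invariance, we may move the band $[2,3]$ in the definitions of $z$ and $F^\sharp$ to $[2C_3n,3C_3n]$. The interval $[-\ell,\ell]$ then becomes $[-C_2n,C_2n]$. Put $g(t)\equiv F(t,2C_3n)$ and
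\[
\widetilde M_{pq}(s)\equiv\iint_\Omega\kappa_{pq}(t,v)\,u^{-b}g(st)\,dt\,dv.
\]
By (\ref{mean}), $\langle|g(t)|\rangle\le Ce^{\varepsilon n}$ for complex $|t|\le3C_2n$. Thus $\widetilde\bM$ is holomorphic for $|s|\le2$, and the maximum $P$ of its operator norm there satisfies
\begin{equation}\label{Pbound}
\langle P\rangle\le Cn^3e^{C_*\varepsilon n}.
\end{equation}
Also $\widetilde\bM(0)=g(0)\{\mathbf H/c_0+O(ne^{-n})\}$, so $|\det\widetilde\bM(0)|\ge(cg(0))^{2N}$.

\emph{The effect of crowding.} Let $V$ be a compact convex subset of the right half-plane containing $[2C_3,3C_3]$ and all $s^\gamma(\varepsilon+iv)$ with $1/2\le s\le1$ and $|v|\le C_2$. Let $F_{\max}$ be the supremum of $|F|$ for $(t/n,u/n)$ in a small fixed complex neighborhood of $[-C_2,C_2]\times V$. By (\ref{mean}) with $a=n$, we have $\langle F_{\max}\rangle\le Ce^n$.

For $t\in S$, (A1) applied to $\partial_uF$ gives $|F(t,u)-g(t)|\le Ce^{-ck}F_{\max}$ for $u\in nV$. If $S$ occupies a fraction at least $\delta/2$ of the time interval, (A2) extends this to
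\begin{equation}\label{flat}
|F(t,u)-g(t)|\le Ce^{-cC_1n}F_{\max},\qquad-C_2n\le t\le C_2n,\quad u\in nV.
\end{equation}
Let $\mathbf 1$ be the indicator of this event, and let $\Delta(s)$ be the operator norm of $\bM(s)-\widetilde\bM(s)$. In (\ref{gram}), use (\ref{flat}) inside $\Omega$ and (\ref{mean}) outside it. For $C_1$ sufficiently large, depending on $\varepsilon$, this gives
\begin{equation}\label{Dbound}
\langle\mathbf 1\,\Delta(s)\rangle\le Cn^2e^{-n},\qquad1/2\le s\le1.
\end{equation}

\emph{The determinant.} Since $\bM(s)$ has rank at most $N$, we have $|\det\widetilde\bM(s)|\le P^N\Delta(s)^N$ on $[1/2,1]$. On $|s|=2$ the determinant is at most $P^{2N}$ in modulus.

Consider the disk $|s|<2$ slit along $[1/2,1]$. Harmonic measure from the origin, restricted to the slit, has the form $\theta\mu_0$, where $\theta>0$ is an absolute constant and $\mu_0$ is a probability measure. Subharmonicity of $\log|\det\widetilde\bM|$ and concavity of the logarithm give
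\[
cg(0)\le P^{1-\theta/2}\left(\int\Delta\,d\mu_0\right)^{\theta/2}.
\]
By H\"older's inequality with (\ref{Pbound}) and (\ref{Dbound}),
\[
\langle\mathbf 1\,g(0)\rangle\le Cn^3e^{(C_*\varepsilon-\theta/2)n}.
\]
Fix $\varepsilon\le\theta/(4C_*)$. By (\ref{flat}), replacing $g(0)$ with $F^\sharp(0)$ adds only $O(e^{-n})$. This proves the lemma.

\section{Estimates for the Atoms}\label{app:atoms}

Here Lemma~\ref{lem:atoms} is proved. Let $\mu$ be a test measure, and put $A_{\alpha\alpha'}\equiv\int w_\alpha w_{\alpha'}^*d\mu$.

\emph{Regularity of $B$.} For real $\nu$ we have $|B|\le e^{3n-\lambda}$ when $\lambda\ge0$, and $|B|\le e^{4n}$ when $\Re\lambda\ge-n/U$. Let $\lambda_1=|\nu|^\gamma+\zeta_1^2$ with $\zeta_1\ge0$, and put $R\equiv\frac12(\lambda_1+n/U)^{1/2}$. On the disk $|\zeta-\zeta_1|\le R$,
\[
\Re\left(|\nu|^\gamma+\zeta^2\right)\ge\lambda_1/2-2R^2\ge-n/U,
\]
and real $\zeta$ give points of $\calD$. Hence (A3) yields
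\begin{equation}\label{bern}
|B(\nu,|\nu|^\gamma+\zeta^2)|\le e^{Cn|\zeta-\zeta_1|/R},\qquad|\zeta-\zeta_1|\le R/2.
\end{equation}
For any complex $\lambda=|\nu|^\gamma+\zeta^2$, one choice of sign has $|\zeta-\zeta_1|^2\le|\lambda-\lambda_1|$. Therefore
\begin{equation}\label{near}
|B(\nu,\lambda)|\le C\quad\text{for complex $\lambda$ within $1/(4nU)$ of }[\,|\nu|^\gamma,\infty).
\end{equation}
Suppose $|\nu|^\gamma\le\lambda_*\le1/(16nU)$, and let $\tau$ be a measure on $[0,\lambda_*]$ whose moments of order less than $K$ vanish. Taylor expansion about $\lambda=0$ then gives
\begin{equation}\label{moments}
\left|\int B(\nu,\lambda)\,d\tau(\lambda)\right|\le C(8nU\lambda_*)^K|\tau|.
\end{equation}
We also use the elementary comparison
\begin{equation}\label{edge}
\lambda-|\nu|^\gamma\asymp\max(\omega,\omega')^{\gamma-1}\min(\omega,\omega').
\end{equation}

\emph{Frame identities and truncation.} Fourier series on the support of $\phi(2^j\xi)$ give
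\begin{equation}\label{frame}
\sum_{y\in2^j\mathbb Z}|w_\alpha|^2=\int\phi^2(2^j\xi)|\Theta_{t,u}|^2d\xi,\qquad
\sum_{y\in2^j\mathbb Z}w_\alpha e_\alpha^*(\xi)=\phi^2(2^j\xi)\Theta_{t,u}(\xi).
\end{equation}
With $x=2^j\xi$,
\[
w_\alpha=(2\pi)^{-1/2}\int_1^4\left\{u^{b/2}\omega^\beta e^{-u\omega^\gamma}x^{-1/2}\right\}\phi(x)\,e^{i\omega t}e^{-i2^{-j}yx}\,dx.
\]
The factor in braces is uniformly bounded on a fixed complex neighborhood of $[1,4]$.

Let $j$ be a level of $\Lambda$ and $|y|>2n^{4\gamma+6}$. In Case I the last two factors combine into a frequency of modulus at least $2^{-j}|y|/2$. In Case II, $e^{i\omega t}$ is bounded within $n^{-2}$ of $[1,4]$. The derivative bounds on $\phi$ and repeated integration by parts give, in either case,
\[
|w_\alpha|\le C\exp\left(-c|2^{-j}y|^{1/2}/n\right)\quad\text{on }W.
\]
Since $|2^{-j}y|\ge2^{-K'}n^6$, these terms sum to $O(e^{-5n})$.

\emph{Proof of (i).} Set $a_j=0$ for $j>j_0+K'$. Set $a_j=1$ for all other $j$, except $j_0<j\le j_0+K$. Determine these $K$ weights from
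\[
\sum_{j>j_0}(a_j-1)\,2^{-(j-j_0)(2\beta+\gamma m)/\sigma}=0,\qquad0\le m<K.
\]
This is a nonsingular Vandermonde system for the $a_j-1$, independent of $n$, whose inhomogeneous term tends to zero as $K'\to\infty$. The weights thus lie in $[1/2,2]$ for large $K'$.

Restoring the omitted positions, and the levels $2^j<n^{-2}$ on which $\omega^\gamma\ge n^2$, changes $\sum a_j|w_\alpha|^2$ by $O(e^{-5n})$ on $W$. By (\ref{frame}) and (\ref{czero}), the function in (i) therefore has $\mu$-integral
\[
\int\sum_{j>j_0}(a_j-1)\phi^2(2^j\xi)\,\omega^{2\beta}B(0,2\omega^\gamma)\frac{d\xi}\xi+O(e^{-3n}).
\]
This pairs $B(0,\lambda)$ with a measure of bounded total variation on $[0,4n^{-4}]$. Its first $K$ moments vanish by the choice of weights. By (\ref{moments}) the integral is $O((32/n^2)^K)$, which proves (i).

\emph{Proof of (ii).} Let $\alpha'$ be the earlier index, and put $l\equiv j'-j$ and $D\equiv d\,2^{-l/(2\gamma)}$. We have
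\[
A_{\alpha\alpha'}=\iint(\omega\omega')^\beta(\xi\xi')^{-1/2}B(\nu,\lambda)\,e_\alpha(\xi)e_{\alpha'}^*(\xi')\,d\xi\,d\xi'.
\]
Integrate first over $x\equiv2^{j'}\xi'$, holding $\xi-\xi'=\nu$ fixed in Case I and $\xi+\xi'=\lambda$ fixed in Case II. Apart from factors bounded by $n^C$, the inner integral is
\begin{equation}\label{inner}
\int\Phi(x)\,B\,e^{i2^{-j'}(y'\mp y)x}\,dx.
\end{equation}
Here $\Phi(x)=\phi_1(x)\phi_1(x_0\pm2^{-l}x)$ for some $x_0$, with $\phi_1(x)\equiv x^{\beta/\sigma-1/2}\phi(x)$. Thus $|\Phi^{(m)}|\le C^{m+1}m!^2$. We claim that near each $x_1$ in the support of $\Phi$, and after a negligible modification in Case II, $B$ is holomorphic in $x$ with
\begin{equation}\label{type}
|B|\le Ce^{CD|x-x_1|},\qquad|x-x_1|\le c.
\end{equation}

In Case I, (\ref{edge}) gives $\zeta_1^2\asymp2^{-l}\lambda_1$ at $x_1$. Also $|\lambda-\lambda_1|\le C\zeta_1^2|x-x_1|$, so
\[
|\zeta-\zeta_1|\le C\zeta_1|x-x_1|\le C2^{-l/2}R\,|x-x_1|.
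\]
Then (\ref{type}) follows from (\ref{bern}).

In Case II, replace $e^{i\nu t}$ in the definition of $B$ by its Taylor polynomial of degree less than $d$. On $\calD$ this changes $B$ by at most
\[
e^{3n}\sup_{\lambda>0}\frac{(T\lambda^{1/\gamma})^de^{-\lambda}}{d!}\le e^{3n}\left(CTd^{1/\gamma-1}\right)^d\le e^{3n}n^{-3\epsilon d}\le e^{-3n}.
\]
This is the step at which $\gamma>2$ saves a logarithm. For fixed $\lambda$, write $\nu=\lambda^{1/\gamma}\cos\vartheta$. The modified $B$ is a trigonometric polynomial in $\vartheta$ of degree less than $d$, bounded by $2$ on the real axis and hence by $2e^{d|\Im\vartheta|}$ everywhere.

With $q\equiv\xi'/\lambda$ we have $\cos\vartheta=(1-q)^{1/\gamma}-q^{1/\gamma}$. On the support of $\Phi$, $q\asymp2^{-l}$ and $1-q\ge1/5$. Thus $1-\cos\vartheta\asymp2^{-l/\gamma}$ and $1+\cos\vartheta\asymp1$, while $|d\cos\vartheta/dx|\le C2^{-l/\gamma}$. It follows that $|d\vartheta/dx|\le C2^{-l/(2\gamma)}$ for $|x-x_1|\le c$, which proves (\ref{type}).

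Cauchy's estimate with radius $cm/(D+m)$ now gives $|d^mB/dx^m|\le C\{C(D+m)\}^m$. For $k\equiv\lfloor n^{1/4}\rfloor$, Leibniz's rule yields
\[
|(\Phi B)^{(k)}|\le C\{C(D+\sqrt n)\}^k.
\]
For an unlinked pair, the frequency in (\ref{inner}) exceeds $C_0(D+\sqrt n)$ in modulus. If $C_0$ is large, $k$ integrations by parts bound (\ref{inner}) by $Ce^{-k}$. The outer integral has length at most $n^C$, so (ii) follows.

\emph{Proof of (iii).} The value $|B|=1$ is attained in $\calD$ at a point with $\lambda\le3n$. By (\ref{near}), $|\partial_\lambda B|\le Cn^2$ on $\calD$. Increasing $\lambda$ by $cn^{-2}$ gives a point where $|B|\ge1/2$ and, by (\ref{edge}), $cn^{-3}\le\omega,\omega'\le(4n)^{1/\gamma}$.

Every level that meets the corresponding $\xi$ or $\xi'$ is a level of $\Lambda$. By (\ref{frame}) and the truncation estimate,
\[
(\omega\omega')^\beta(\xi\xi')^{-1/2}B(\nu,\lambda)=\sum_{\alpha,\alpha'\in\Lambda}A_{\alpha\alpha'}\,e_\alpha^*(\xi)e_{\alpha'}(\xi')+O(e^{-n}).
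\]
The left side is at least $n^{-C}$ in modulus. There are at most $n^C$ terms, and $|e_\alpha|\le n^C$, so some $|A_{\alpha\alpha'}|\ge n^{-C}$. By (ii), that pair is equal or linked.

\section{A Plateau of Short Duration}\label{app:back}

Here Lemma~\ref{lem:back} is proved. We write down a kernel with nearly the desired scalogram, show that it is positive semidefinite, and then reduce its rank.

Fix an integer $L\ge2$, on which constants may depend. Let $g_0$ be the convolution of $(1+t^2)^{-L}$ with a nonzero, nonnegative, even Schwartz function whose spectrum lies in $(-1,1)$. Then $g_0\ge c(1+t^2)^{-L}$. Write $g_0(t)=\int\widehat g_0(\nu)e^{i\nu t}d\nu$. The function $\widehat g_0$ is supported in $(-1,1)$ and is of class $C^{2L-2}$, and its derivatives up to order $2L$ are finite measures. Put
\[
g(t)\equiv g_0(t/T),\qquad\widehat g(\nu)\equiv T\widehat g_0(T\nu),\qquad\omega_1\equiv n^\epsilon/T,\qquad\omega_2\equiv(5n)^{1/\gamma}.
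\]
The definition of $\epsilon$ gives $nU\omega_1^\gamma\le n^{-5\epsilon}$ and $T\omega_2\le Cn^{1-4\epsilon}$.

\emph{The kernel.} For this paragraph use units in which $\omega_1=1$. Let $\delta>0$ be a small constant. Let $\chi(\omega)$ rise smoothly from zero for $\omega\le\delta$ to one for $\omega\ge2\delta$. The product $\chi\chi'\equiv\chi(\omega)\chi(\omega')$, extended by zero outside $\calD$, is a smooth function of $(\nu,\lambda)$. For $|\nu|\le\delta$ it equals one unless $\lambda\le2(3\delta)^\gamma$. Choose real smooth functions $p_0,\dots,p_{L-1}$, supported in $(1,2)$ and biorthogonal to the powers $\lambda^{b-1+m}$ with $0\le m<L$. Define
\[
E(\nu,\lambda)\equiv\sum_{m<L}p_m(\lambda)\int_0^\infty(1-\chi\chi')(\nu,\tilde\lambda)\,\tilde\lambda^{b-1+m}\,d\tilde\lambda.
\]
For $|\nu|\le\delta$ this is smooth, even in $\nu$, and $O(\delta^{2\beta})$. The measure $\{\chi\chi'(1+E)-1\}\lambda^{b-1}d\lambda$ is supported in $[0,2]$, and its first $L$ moments vanish.

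Return to the original units and set
\[
\rho(\omega,\omega')\equiv\frac{\chi\chi'}{\sqrt{\omega\omega'}}\,\widehat g(\nu)\,M\,(1+E),\qquad
M\equiv\frac{\lambda^{b-1}J\,(\omega\omega')^{1/2-\beta}}{\gamma2^b}.
\]
The function $M$ is smooth, symmetric, homogeneous of degree zero, and equal to one on the diagonal. If $F$ is obtained from $\rho$ by (\ref{kernel}), then for a test measure
\[
\int(F-c_0g)\,d\mu=\frac1{\gamma2^b}\int\widehat g(\nu)\int_0^\infty\{\chi\chi'(1+E)-1\}\,\lambda^{b-1}B(\nu,\lambda)\,d\lambda\,d\nu.
\]
By (\ref{moments}) with $\lambda_*=2\omega_1^\gamma$, we obtain $[F-c_0g]\le Cn^{-\epsilon L}$.

\emph{Positivity.} Put $H\equiv\chi(2\omega)\chi(2\omega')\{M(1+E)-1\}$, extended by zero to negative frequencies. In the variables $x=T\omega$ and $x'=T\omega'$,
\begin{equation}\label{factor}
\rho=\frac{T\chi\chi'}{\sqrt{\omega\omega'}}\,\rho_1,\qquad\rho_1\equiv\widehat g_0(x-x')\,(1+H).
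\end{equation}
Since $T\omega_1\to\infty$, the $C^{2L}$ norm of $H$ on $|x-x'|\le1$ is at most $C\delta^{2\beta}+o(1)$.

Write an arbitrary Schwartz function as $f=(1+\partial_x)^Lf_1$. By Plancherel's theorem and the lower bound on $g_0$, the quadratic form of $\widehat g_0(x-x')$ at $f$ is at least $c\|f_1\|_2^2$. In the quadratic form of $\widehat g_0H$, integrate by parts $L$ times in each variable. The resulting kernel is dominated by $C\delta^{2\beta}+o(1)$ times a fixed finite measure in $x-x'$. That form is thus at most $\{C\delta^{2\beta}+o(1)\}\|f_1\|_2^2$ in modulus. Hence $\rho_1$ is positive semidefinite if $\delta$ is small and $n$ is large.

\emph{Rank.} Restrict both frequencies to $[0,\omega_2]$. The discarded region has $\lambda\ge5n$, so this changes the scalogram by $O(e^{-n})$ in the norm $[\,\cdot\,]$.

Divide $0\le x\le T\omega_2$ into equal intervals of length comparable to $n^{-\epsilon}$. Project $\rho_1$ orthogonally, in each variable, onto the piecewise polynomials of degree less than $L$. The result is positive semidefinite, of rank $O(n^{1-3\epsilon})$, which is at most $d$. It differs from $\rho_1$ uniformly by $O(n^{-\epsilon L})$, because $\rho_1$ has bounded derivatives up to order $L$.

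Substituting it in (\ref{factor}) gives the kernel of a signal with at most $d$ channels. Its energy and its scalogram $F_0$ satisfy
\[
\calE\le CT\int_{\delta\omega_1}^{\omega_2}\frac{d\omega}\omega\le CT\log n,\qquad
[F_0-c_0g]\le CT\omega_2^{2\beta+1}n^{-\epsilon L}.
\]
The last quantity is at most $n^{-A}$ when $L$ is sufficiently large.

\end{document}
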